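# Randomization versus Unimodality in Distributionally Robust Relay Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract** – In this paper, we consider amplify-and-forward relays that know two moments of their channels to the cellular users and must keep the probability of excessive interference below a target $\eta\le 1/2$. Gong, Wu, So, and Huang made such designs less conservative by assuming that the channels are $\alpha$-unimodal. We ask what this assumption is worth if the relays may draw their beamformer at random, with the probability taken over the draw as well. First, for $\alpha>2$ and channels with zero or small mean, we turn any beamformer that is safe under unimodality into a random one that is safe without it and has at least the same rate. The peak power grows by an explicit factor (0.92 dB for $\alpha=6$), and no smaller factor works for all networks. Then, for one cellular user and under a phase condition on the relay-destination channel, we optimize over all random policies. If only per-relay moments are known, or if the channels have zero mean and are uncorrelated, it is optimal to use a worst-case design for an ellipsoid of random size. For a finite set of rates, one semidefinite program finds this design. For general moments, the program is within a factor $e$ of the optimum, and this factor is sharp. Finally, for balanced networks with one cellular user, uncorrelated zero-mean channels, and no power limit, we show that the least favorable channel is itself unimodal. In that case, assuming $\alpha$-unimodality for any $\alpha\ge2$ gains nothing.

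**Index Terms** – Distributional uncertainty, unimodality, randomized beamforming, chance constraint, D2D relay network

## I. INTRODUCTION

Device-to-device (D2D) relays that reuse cellular spectrum must limit their interference to the cellular user equipment (CUE). Since the CUE provides little feedback, the relays may know no more than a few statistics of the interfering channels. Their data rate then depends on how much they are willing to assume about the rest of the distribution.

Two models are relevant here. The *distributionally robust (DRO) model* fixes the first two moments and limits the probability of excessive interference under every distribution with those moments. It leads to semidefinite programs (SDPs) [2]–[4], but its worst cases can be taken to be discrete [5], unlike observed fading. For this reason, Gong *et al.* [1] introduced the *unimodal distributionally robust (UDR) model*, which also requires the channel to be $\alpha$-unimodal. The model builds on generalized Gauss inequalities [6]–[9]. For zero-mean channels, it raises the admissible mean interference by the factor $(1+\alpha/2)^{2/\alpha}$. The CUE's protection, however, now rests on a shape assumption that is hard to verify.

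The designs in [1]–[4] are deterministic. A discrete distribution is so harmful to them because it can place its mass just beyond the level that the chosen beamformer tolerates. Moreover, an $\alpha$-unimodal channel is an arbitrary channel multiplied by an independent random scalar, and the interference depends only on the product of the channel and the relay gains. This raises the question studied in this paper: *can the relays supply the randomness themselves, and if they do, is unimodality still worth assuming?*

Randomization has been used in several related settings. When the distribution is known, mixing a few power levels or controls can improve outage- and chance-constrained designs [10], [11]. Random beamformers are used for multicasting in [12]. When the distribution is ambiguous, randomized decisions can outperform deterministic ones [13], [14], and uniform randomization solves a classical game between players with a mean constraint [15]. The closest work is that of Ramdas and Manole [16], who randomize the threshold in the Markov and Chebyshev inequalities; see also Huber [17]. All of our safety guarantees use their inequality. To our knowledge, these works neither compare randomization with unimodality in a design problem nor identify the best random policy under a moment-based quadratic chance constraint. Our contributions are as follows:

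1) *Replacing unimodality by a power dither:* For $\alpha>2$, $\eta\le1/2$, any number of CUE, and channels with small mean, a scalar dither matches the rate of every deterministic UDR design, including the optimal one, while being safe under the DRO model. We find the exact peak-power headroom that this guarantee requires. For $\alpha\le2$, no finite headroom suffices for all networks.

2) *The optimal random policy:* For one CUE and a phase-aligned relay-destination channel, we compare arbitrary policies with those that guard against an ellipsoid of random size. In four cases, listed in Section III-B, the latter stochastically dominate all safe policies in signal-to-noise ratio (SNR). For general moments, they do so once $\eta$ is multiplied by $e$, and $e$ cannot be lowered. For a finite set of rates, the best such policy is found by one SDP.

3) *A unimodal least favorable channel:* For one CUE, a balanced network, no power limit, and zero-mean channels that are uncorrelated or at most three in number, we give the optimal rate in closed form. The least favorable distribution is 2-unimodal, so the DRO model and all UDR models with $\alpha\ge2$ have the same value.

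Section II describes the model. Section III presents the three results, and Section IV evaluates the resulting formulas. Section V concludes, and the longer proofs are in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

### A. Signal Model

We use the two-hop model of [1], with $N$ single-antenna relays and $K$ CUE. We write $\mathrm D(\mathbf a)$ for the diagonal matrix with diagonal $\mathbf a$, and $\boldsymbol\Delta(\mathbf X)$ for the diagonal part of $\mathbf X$. The source-relay channel $\mathbf h$ is known. With the beamformer $\mathbf w\in\mathbb C^N$, relay $n$ transmits at power $p_n(\mathbf w)=c_n|w_n|^2$, where $c_n=1+|h_n|^2$. The feasible beamformers form the set $P=\{\mathbf w:\sum_np_n(\mathbf w)\le\bar p\}$.

Let $\mathbf S_g=\mathbb E[\mathbf g\mathbf g^H]$ be the second moment of the relay-destination channel. The SNR is

$$\gamma(\mathbf w)=\frac{\mathbf w^H\mathbf A\mathbf w}{1+\mathbf w^H\mathbf B\mathbf w},\qquad \mathbf A=\mathrm D(\mathbf h)^H\mathbf S_g\mathrm D(\mathbf h),\quad \mathbf B=\boldsymbol\Delta(\mathbf S_g).\tag{1}$$

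A CUE with channel $\mathbf z\in\mathbb C^N$ receives the interference

$$\phi(\mathbf w,\mathbf z)=\sum_np_n(\mathbf w)|z_n|^2=\mathbf z^H\boldsymbol\Lambda_{\mathbf w}\mathbf z,\qquad\boldsymbol\Lambda_{\mathbf w}=\mathrm D(\mathbf p(\mathbf w)).$$

We scale each CUE's channel so that its threshold is 1, and call $\phi>1$ a *violation*. If equality is also counted as a violation, as in [1], it suffices to shrink our beamformers by an arbitrarily small amount.

### B. Distributional Uncertainty

In the DRO model, the channel of CUE $k$ may have any distribution with $\mathbb E[\mathbf z]=\mathbf u_k$ and $\mathbb E[\mathbf z\mathbf z^H]=\mathbf S_k$. In the *per-relay model*, only $\mathbf u_k$ and the diagonal of $\mathbf S_k$ are prescribed. These are the quantities that the relays can estimate separately. In the UDR model, the distribution satisfies the DRO conditions and the following one. Throughout, $U$ is uniform on $(0,1)$ and independent of the other variables with which it appears.

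**Definition 1 ($\alpha$-Unimodality [8], [18]):** *A random vector is $\alpha$-unimodal, with mode $\mathbf 0$, if it has the distribution of $U^{1/\alpha}\mathbf x$ for some random vector $\mathbf x$.*

This is the mixture representation in [1, Proposition 3]. The class grows with $\alpha$, and we identify $\alpha=\infty$ with the DRO model. A nondegenerate zero-mean complex Gaussian vector is $\alpha$-unimodal exactly when $\alpha\ge2N$. Define

$$G_\alpha=(1+\alpha/2)^{2/\alpha},\qquad \ell_k(\mathbf w)=\mathrm{Tr}(\boldsymbol\Lambda_{\mathbf w}\mathbf S_k).$$

The factor $G_\alpha$ decreases from $e$ to 1 as $\alpha$ grows, and $G_2=2$. The quantity $\ell_k(\mathbf w)$ is the mean interference at CUE $k$.

### C. Randomized Beamforming

**Definition 2 (Policy):** *A policy is a random beamformer $\mathbf w\in P$ that is independent of the channels to the CUE. It is safe for a model if*

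$$\mathbb P\big(\phi(\mathbf w,\mathbf z_k)>1\big)\le\eta\tag{2}$$

*for every $k$ and every distribution of $\mathbf z_k$ in that model. Its rate is $\mathbb E[\log(1+\gamma(\mathbf w))]$.*

We assume $0<\eta\le1/2$ throughout. The relays can implement a policy with a shared pseudo-random seed. The probability in (2) includes the draw of $\mathbf w$, so it bounds the long-run fraction of violated blocks. It does not bound the violation probability conditional on a particular draw.

We will repeatedly use the randomized Markov inequality [16, Theorem 1.2]: for a random variable $Q\ge0$,

$$\mathbb P(U\le Q)=\mathbb E[\min\{Q,1\}]\le\mathbb E[Q].\tag{3}$$

We also need a form of the Gauss inequality and its sharpness; cf. [8], [9]. Appendix A contains a proof.

**Lemma 1:** *Let $0<\alpha<\infty$. A fixed beamformer with $\ell_k(\mathbf w)\le G_\alpha\eta$ for all $k$ is UDR-safe. The converse holds if $\eta<\alpha/(\alpha+2)$ and $\mathbf u_k\mathbf u_k^H\preceq\eta\mathbf S_k$ for all $k$.*

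## III. RANDOMIZED RELAY BEAMFORMING WITH INTERFERENCE CONSTRAINTS: FORMULATIONS AND ALGORITHMS

### A. Replacing Unimodality by a Power Dither

We begin with the simplest policies, which keep the direction of a beamformer and vary its power. For $\alpha>2$, let

$$s_\alpha=\sqrt{2/G_\alpha-1},\qquad H_\alpha=\frac1{G_\alpha s_\alpha}=\frac{1}{\sqrt{G_\alpha(2-G_\alpha)}}.$$

**Proposition 1:** *Let $2<\alpha<\infty$, and suppose that $\mathbf u_k\mathbf u_k^H\preceq\eta\mathbf S_k$ for all $k$. If the fixed beamformer $\mathbf w$ is UDR-safe, then*

$$\widetilde{\mathbf w}=\frac{\mathbf w}{\sqrt{G_\alpha\max\{U,s_\alpha\}}}\tag{4}$$

*is DRO-safe. Its power never exceeds $H_\alpha$ times that of $\mathbf w$, and its rate is at least $\log(1+\gamma(\mathbf w))$.*

*Proof:* Lemma 1 gives $\ell_k(\mathbf w)\le G_\alpha\eta$. A violation by $\widetilde{\mathbf w}$ implies $U<\phi(\mathbf w,\mathbf z_k)/G_\alpha$, which has probability at most $\eta$ by (3). The power bound is immediate from (4). Finally, $Z=G_\alpha\max\{U,s_\alpha\}$ has mean $G_\alpha(1+s_\alpha^2)/2=1$, and

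$$\log(1+\gamma(\widetilde{\mathbf w}))=\log\Big(1+\frac{\mathbf w^H\mathbf A\mathbf w}{Z+\mathbf w^H\mathbf B\mathbf w}\Big)$$

is convex in $Z$. Jensen's inequality completes the proof. ∎

Thus, the best DRO-safe policy with budget $H_\alpha\bar p$ is at least as good as the best deterministic UDR design with budget $\bar p$. The dither does not depend on $\mathbf h$ or $\mathbf g$. Hence, the same conclusion holds when safety and the budget are required for all $\mathbf h$ in an uncertainty set, as in [1, Section III-B]. The next result shows that no policy needs less headroom in general.

**Proposition 2:** *Let $1\le H<H_\alpha$ if $\alpha>2$, let $1\le H<\infty$ if $\alpha=2$, and let $H=\infty$ if $0<\alpha<2$. There are a network with $N=K=1$ and $\mathbf u_1=0$ and a UDR-safe beamformer $\mathbf w$ with the following property. Every DRO-safe policy whose power never exceeds $H$ times that of $\mathbf w$ has a strictly smaller rate than $\mathbf w$.*

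The proof is given in Appendix B.

Proposition 1 needs some restriction on the mean. For $N=1$, the only 2-unimodal variable with $u=2/3$ and $S=1/2$ is $U^{1/2}$, so unit power is UDR-safe for every $\eta$. In contrast, the DRO model contains a distribution with mass $\theta=\sqrt\eta$ at $2/3+\sqrt{(1-\theta)/(18\theta)}$. A DRO-safe policy therefore exceeds the power $18\theta/(1-\theta)$ with probability at most $\sqrt\eta$, and its rate vanishes as $\eta\to0$.

### B. The Optimal Policy under Moment Information

We now allow arbitrary means and arbitrary policies, which may randomize the direction as well as the power. In this subsection, $K=1$, we drop the index $k$, and $\bar p<\infty$. We make two assumptions.

- The moment matrix $\boldsymbol\Sigma=\begin{bmatrix}\mathbf S&\mathbf u\\ \mathbf u^H&1\end{bmatrix}$ is positive definite. In the per-relay model, $\boldsymbol\Sigma$ denotes any positive definite matrix with the prescribed entries.
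- The matrix $\mathbf A$ is *phase-aligned*; i.e., $\boldsymbol\Theta^H\mathbf A\boldsymbol\Theta$ has nonnegative entries for some diagonal unitary matrix $\boldsymbol\Theta$. This holds whenever $\mathbf g$ is known or has uncorrelated entries, with any mean.

*1) Structure of the Optimal Policy:* For $\mathbf M\succeq\mathbf 0$ of order $N+1$, put

$$q_{\mathbf M}(\mathbf z)=\hat{\mathbf z}^H\mathbf M\hat{\mathbf z},\qquad \hat{\mathbf z}=[\mathbf z^T,1]^T.$$

We call $\mathbf M\succeq\mathbf 0$ *admissible*, with the added requirement in the per-relay model that its leading $N\times N$ block be diagonal. For admissible $\mathbf M$, every distribution in the model satisfies $\mathbb E[q_{\mathbf M}(\mathbf z)]=\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)$.

**Definition 3 (Nested Policy):** *The nested policy with admissible matrix $\mathbf M$ draws $U$ and transmits a solution of*

$$\max_{\mathbf w\in P}\big\{\gamma(\mathbf w):\ \phi(\mathbf w,\mathbf z)\le1\ \text{ for all }\mathbf z\text{ with }q_{\mathbf M}(\mathbf z)<U\big\}.\tag{5}$$

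Problem (5) is a worst-case robust design for a possibly degenerate ellipsoid of random size. Its feasible set is compact, contains $\mathbf 0$, and has a closed graph in $U$, so a measurable solution exists. A violation implies $U\le q_{\mathbf M}(\mathbf z)$. By (3), the violation probability is therefore at most $\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)$.

The main result of this subsection is a converse. Set $\chi=1$ in each of the following cases:

(i) the per-relay model;

(ii) the DRO model with $\mathbf u=\mathbf 0$ and $\mathbf S$ diagonal;

(iii) the DRO model with $\mathbf u=\mathbf 0$ and $N\le3$;

(iv) the DRO model with $N\le2$.

Set $\chi=e$ for the DRO model in all other cases.

**Proposition 3:** *For every safe policy $\mathbf w$, there is a nested policy $\mathbf w^\star$ whose matrix satisfies $\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)\le\chi\eta$ and for which*

$$\mathbb P(\gamma(\mathbf w^\star)\ge\rho)\ge\mathbb P(\gamma(\mathbf w)\ge\rho)\qquad\text{for all }\rho>0.$$

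The proof is given in Appendix C. In cases (i)–(iv), $\mathbf w^\star$ is safe. Hence, nested policies are sufficient for maximizing the expectation of any nondecreasing function of the SNR.

*2) An SDP Formulation:* Suppose that the link supports the rates $0=r_0<r_1<\dots<r_J$, and that rate $r_j$ requires the SNR $\rho_j$. Here $0<\rho_1<\dots<\rho_J\le\max_P\gamma$. The throughput of a policy is

$$\sum_{j=1}^J(r_j-r_{j-1})\,\mathbb P(\gamma(\mathbf w)\ge\rho_j).$$

Consider the following SDP:

$$\begin{aligned}
(\mathrm{RB}):\ \max_{\mathbf M,\,\mathbf W_j,\,s_j,\,\tau_j}\quad&\sum_{j=1}^J(r_j-r_{j-1})s_j\\
\text{s.t.}\quad&\mathbf M\text{ admissible},\quad\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)\le\eta,\\
&\mathbf M\succeq\begin{bmatrix}\mathrm D(\mathbf c)\boldsymbol\Delta(\mathbf W_j)&\mathbf 0\\ \mathbf 0&s_j-\tau_j\end{bmatrix},\\
&\mathrm{Tr}\big((\mathbf A-\rho_j\mathbf B)\mathbf W_j\big)\ge\rho_j\tau_j,\quad\mathrm{Tr}(\mathrm D(\mathbf c)\mathbf W_j)\le\bar p\,\tau_j,\\
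&\mathbf W_j\succeq\mathbf 0,\quad\tau_j\ge0,\quad0\le s_j\le1,\qquad j=1,\dots,J.
\end{aligned}$$

With $J=1$ and $s_1=1$, the constraints are a rescaled form of the deterministic DRO test in [1, eq. (12)]. In (RB), all $J$ beamformers share the single matrix $\mathbf M$. Algorithm 1 converts a solution into a policy.

---

**Algorithm 1** Randomized Relay Beamforming under Moment Information

**Step 1:** Solve (RB).

**Step 2:** If $\tau_j>0$, set $\mathbf w_j=\boldsymbol\Theta\mathbf b_j$, where $b_{jn}=\sqrt{(\mathbf W_j)_{nn}/\tau_j}$. If $\tau_j=0$, choose any $\mathbf w_j\in P$ with $\gamma(\mathbf w_j)\ge\rho_j$.

**Step 3:** In each block, draw $U$ and use $\mathbf w_j$ for the largest $j$ with $U\le s_j$. Stay silent if there is no such $j$.

---

**Proposition 4:** *Let $v$ be the optimal value of (RB). Algorithm 1 yields a safe policy with throughput at least $v$, and every safe policy has throughput at most $\chi v$. In particular, Algorithm 1 is optimal among all policies in cases (i)–(iv).*

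The proof is given in Appendix D. Taking $r_j=j\delta$ and $\rho_j=e^{r_j}-1$ approximates the rate in Definition 2 to within $\delta$.

For correlated channels, the loss in Propositions 3 and 4 can occur.

**Proposition 5:** *Let $1<\chi'<e$ and $\eta\le1/e$. There are a zero-mean DRO instance satisfying the assumptions of this subsection and a level $\rho$ such that some safe policy has $\mathbb P(\gamma\ge\rho)=\chi'\eta$, whereas every nested policy has $\mathbb P(\gamma\ge\rho)\le\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)$. Moreover, (RB) with $J=1$, $r_1=1$, and $\rho_1=\rho$ has value at most $\eta$. Hence, the factor $e$ is sharp in both Propositions 3 and 4.*

The proof is given in Appendix E. The better policy selects one of many strongly correlated relays at random.

### C. The Least Favorable Channel

Proposition 1 compares a random design without unimodality to a deterministic design with it. It remains to ask whether unimodality helps relays that already randomize.

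Let $K=1$ and $\mathbf D_0=\mathrm D(\mathbf c)\boldsymbol\Delta(\mathbf S)$, so that $\ell(\mathbf w)=\mathbf w^H\mathbf D_0\mathbf w$. We call the network *balanced* if $\mathbf B=b\mathbf D_0$ for some $b>0$. This covers a single relay, as well as relays with equal first-hop gains and equal second moments. Suppose that $\mathbf A\ne\mathbf 0$, and let $\kappa$ be the largest eigenvalue of $\mathbf D_0^{-1}\mathbf A$. Define

$$f(y)=\log\Big(1+\frac{\kappa}{y+b}\Big),\qquad I(y)=\int_0^y\big(f(t)-f(y)\big)\,dt.$$

Since $I(y)\to\infty$ as $y\to\infty$, there is a smallest $Y\ge1/\eta$ with $I(Y)\ge f(0)-f(Y)$.

**Proposition 6:** *Let the network be balanced, with $K=1$, $\mathbf u=\mathbf 0$, $\mathbf S\succ\mathbf 0$, and $\bar p=\infty$. Suppose that $\mathbf S$ is diagonal or $N\le3$. For every $\alpha\in[2,\infty]$, the supremum of the rate over all UDR-safe policies is*

$$R^\star=f(Y)+\eta I(Y).\tag{6}$$

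*It is approached by DRO-safe policies of bounded power. Moreover, there is a single 2-unimodal distribution with the prescribed moments under which no policy satisfying (2) has a rate above $R^\star$.*

The proof is given in Appendix F. Under the least favorable distribution, $\phi(\mathbf w,\mathbf z)=\zeta\,\ell(\mathbf w)$, where $\zeta$ has a possible atom at 0 and the decreasing density

$$\frac{\kappa}{I(Y)(y+b)(y+b+\kappa)},\qquad 0<y<Y.$$

In this setting, the discrete worst case that motivated the UDR model is thus a consequence of using a deterministic beamformer. By Proposition 2, the range $\alpha\ge2$ cannot be enlarged.

## IV. NUMERICAL RESULTS

The values below are evaluations of our closed-form expressions. Table I shows the gain that unimodality gives a deterministic design and the cost of reproducing it with (4). The average power of (4) is $(1+\log(1/s_\alpha))/G_\alpha$ times that of $\mathbf w$.

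TABLE I: Cost of replacing $\alpha$-unimodality by a dither

| $\alpha$ | 3 | 4 | 6 | 8 | 10 |
|---|---|---|---|---|---|
| Unimodality gain $G_\alpha$ (dB) | 2.65 | 2.39 | 2.01 | 1.75 | 1.56 |
| Peak headroom $H_\alpha$ (dB) | 2.68 | 1.67 | 0.92 | 0.61 | 0.45 |
| Extra average power | 21.0% | 11.6% | 5.4% | 3.2% | 2.1% |

Next, consider a network as in Proposition 6 with $\eta=0.1$, $b=1$, and $\kappa=100$, for which $Y=10$. The best deterministic rates are 3.33 bits under the DRO model, 3.88 bits under the UDR model with $\alpha=6$, and 4.14 bits with $\alpha=2$. The dither (4) for $\alpha=6$ achieves 3.91 bits. Without a power limit, randomization approaches 4.36 bits using no shape assumption.

## V. CONCLUSION

In this paper, we studied randomization as a substitute for unimodality in robust relay beamforming. For $\alpha>2$ and channels with small mean, a power dither recovers the benefit of the UDR model at a peak-power cost that we determined exactly. For one CUE and a phase-aligned second hop, worst-case designs for an ellipsoid of random size are optimal in four cases and lose at most a sharp factor $e$ otherwise. For the balanced networks of Proposition 6, unimodality with $\alpha\ge2$ adds nothing once the relays randomize. We have not determined the optimal policy for several CUE, nor the remaining value of unimodality in unbalanced networks.

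## APPENDIX

We first record two standard constructions; for the first, cf. [5].

**Lemma 2:** *(a) If $\boldsymbol\Lambda\succeq\mathbf 0$ and $\mathbf T\succeq\mathbf m\mathbf m^H$, there is a random vector $\mathbf x$ with mean $\mathbf m$, second moment $\mathbf T$, and $\mathbf x^H\boldsymbol\Lambda\mathbf x=\mathrm{Tr}(\boldsymbol\Lambda\mathbf T)$ almost surely.*

*(b) If $\mathbf X\succeq\mathbf 0$ has order at most 3, there is a random vector $\mathbf x$ with $\mathbb E[\mathbf x\mathbf x^H]=\mathbf X$ and $|x_n|^2=X_{nn}$ for all $n$.*

*Proof:* (a) Write $\mathbf T-\mathbf m\mathbf m^H=\sum_j\mathbf v_j\mathbf v_j^H$, and put $\sigma_j=\mathbf v_j^H\boldsymbol\Lambda\mathbf v_j$ and $\sigma=\sum_j\sigma_j$. If $\sigma>0$, choose $j$ with probability $\sigma_j/\sigma$. The equation

$$\sigma_jt^2+2t\,\mathrm{Re}(\mathbf m^H\boldsymbol\Lambda\mathbf v_j)-\sigma=0$$

has real roots of opposite signs. The mean-zero variable $t$ on these roots has $\mathbb E[t^2]=\sigma/\sigma_j$. Take $\mathbf x=\mathbf m+t\mathbf v_j+\sum_{i:\sigma_i=0}\epsilon_i\mathbf v_i$ with independent random signs $\epsilon_i$, omitting $t\mathbf v_j$ if $\sigma=0$. Since $\sigma_i=0$ implies $\boldsymbol\Lambda\mathbf v_i=\mathbf 0$, this vector has the required properties.

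(b) The positive semidefinite matrices with the same diagonal as $\mathbf X$ form a compact convex set. Let $\mathbf V\mathbf V^H$ be a member of rank $r\ge2$, where $\mathbf V$ has $r$ columns. As $r^2>3$, some Hermitian $\mathbf E\ne\mathbf 0$ satisfies $\boldsymbol\Delta(\mathbf V\mathbf E\mathbf V^H)=\mathbf 0$, so this member is not extreme. Hence, $\mathbf X$ is a convex combination of members of rank at most one. ∎

### A. Proof of Lemma 1

Let $\beta=\alpha/2$ and $\mathbf z=U^{1/\alpha}\mathbf x$. Given $t=\phi(\mathbf w,\mathbf x)$, the violation probability is $(1-t^{-\beta})_+$. Its ratio to $t$ is largest at $t=G_\alpha$, where it equals $\beta/((1+\beta)G_\alpha)$. Since $\ell_k(\mathbf w)=\frac{\beta}{1+\beta}\mathbb E[t]$, the violation probability is at most $\ell_k(\mathbf w)/G_\alpha$.

Conversely, suppose that $\ell=\ell_k(\mathbf w)>G_\alpha\eta$. Put

$$\theta=\frac{(\alpha+2)\eta}{\alpha}<1,\qquad\mathbf m=\frac{\alpha+1}{\alpha\theta}\mathbf u_k,\qquad\mathbf T=\frac{\mathbf S_k}{\eta}.$$

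The hypothesis on $\mathbf u_k$ gives $\mathbf T\succeq\mathbf m\mathbf m^H$. Take $\mathbf x$ from Lemma 2(a) with $\boldsymbol\Lambda=\boldsymbol\Lambda_{\mathbf w}$. Let $\mathbf z$ equal $U^{1/\alpha}\mathbf x$ with probability $\theta$ and $\mathbf 0$ otherwise. Then $\mathbf z$ is $\alpha$-unimodal and has the prescribed moments. Its violation probability is

$$\theta\big(1-(\eta/\ell)^\beta\big)>\theta\,\frac{\beta}{1+\beta}=\eta.\qquad∎$$

### B. Proof of Proposition 2

Take $S=1$, $|h|=1$, and $|g|^2=2/(\eta\epsilon)$, where $\epsilon>0$ is small. For a transmit power $p$, put $y=\eta/p\in(0,\infty]$. Then $\gamma=1/(1+\epsilon y)$. By Lemma 1, the beamformer with $y=1/G_\alpha$ is UDR-safe.

A policy within the power limit has $y\ge s$, where $s=1/(HG_\alpha)\in[0,1)$. In each of the three cases of the proposition,

$$(1+s^2)/2>1/G_\alpha.\tag{7}$$

Let $z$ have a uniform phase. Let $\eta|z|^2$ be uniform on $[s,1]$ with probability $2\eta/(1+s)\le1$, and zero otherwise. This distribution belongs to the DRO model. Its violation probability is $2\eta\,\mathbb E[(1-y)_+]/(1-s^2)$, so every DRO-safe policy satisfies

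$$\mathbb E[\min\{y,1\}]\ge(1+s^2)/2.$$

The function $\log(1+1/(1+\epsilon y))$ decreases in $y$ and equals $\log2-\epsilon y/2+O(\epsilon^2)$ uniformly on $[0,1]$. Hence, all these policies have rate at most $\log2-\epsilon(1+s^2)/4+O(\epsilon^2)$, with a uniform error term. The fixed beamformer has rate $\log2-\epsilon/(2G_\alpha)+O(\epsilon^2)$. By (7), this is larger for small $\epsilon$. ∎

### C. Proof of Proposition 3

Fix a safe policy $\mathbf w$, and put $s(\rho)=\mathbb P(\gamma(\mathbf w)\ge\rho)$. We prove the following statement.

**Lemma 3:** *There is an admissible $\mathbf M$ with $\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)\le\eta$ such that, for each $\rho>0$ with $s(\rho)>0$, some fixed $\mathbf w_\rho\in P$ satisfies $\gamma(\mathbf w_\rho)\ge\rho$ and*

$$\phi(\mathbf w_\rho,\mathbf z)>1\ \Longrightarrow\ q_{\mathbf M}(\mathbf z)\ge s(\rho)/\chi.\tag{8}$$

Proposition 3 follows by using the matrix $\chi\mathbf M$ in (5). Indeed, $\mathbf w_\rho$ is then feasible whenever $U\le s(\rho)$.

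*Step 1: A quadratic majorant.* Let $\psi(\mathbf z)=\mathbb P(\phi(\mathbf w,\mathbf z)>1)$, where the probability is over $\mathbf w$ alone. We use the usual duality argument for moment problems [19].

Let $\Pi$ be the map that sets the unprescribed entries of a Hermitian matrix of order $N+1$ to zero. In the DRO model, it is the identity. Define

$$F(\mathbf X)=\sup\Big\{\int\psi\,d\mu:\ \mu\ge0,\ \Pi\int\hat{\mathbf z}\hat{\mathbf z}^Hd\mu=\mathbf X\Big\}$$

on the convex cone of attainable $\mathbf X$. This function is finite, concave, and positively homogeneous. Its domain contains the image of the positive definite cone, so $\Pi\boldsymbol\Sigma$ is an interior point in the range of $\Pi$.

Let $\mathbf M$, in the range of $\Pi$, be a supergradient at this point. Homogeneity gives $\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)=F(\Pi\boldsymbol\Sigma)\le\eta$ and $\mathrm{Tr}(\mathbf M\mathbf X)\ge F(\mathbf X)$ on the domain. Taking point masses, we obtain

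$$q_{\mathbf M}(\mathbf z)\ge\psi(\mathbf z)\ge0\qquad\text{for all }\mathbf z.\tag{9}$$

In particular, $\mathbf M\succeq\mathbf 0$, so $\mathbf M$ is admissible.

The function $\psi$ does not depend on the phases of the $z_n$. In case (ii), we average (9) over independent phase rotations, which makes $\mathbf M$ diagonal. In case (iii), we average over a common phase rotation, which removes the linear term of $q_{\mathbf M}$. Neither operation changes $\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)$.

*Step 2: Concentrating the channel powers.* Let $\mathbf z$ be any square-integrable random vector, not necessarily in the model, and put $x_n=\mathbb E|z_n|^2$. We claim that there is a random vector $\mathbf z'$ with

$$\mathbb E[q_{\mathbf M}(\mathbf z')]=\mathbb E[q_{\mathbf M}(\mathbf z)],\qquad\mathbb P\Big(\sum_np_n|z_n'|^2\ge\mathbf p^T\mathbf x\Big)\ge\frac1\chi\quad\text{for all }\mathbf p\ge\mathbf 0.\tag{10}$$

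In cases (i) and (ii), $\mathbb E[q_{\mathbf M}]$ depends only on the means and the numbers $x_n$. Since $|\mathbb Ez_n|\le\sqrt{x_n}$, we can choose $z_n'$ on the circle of radius $\sqrt{x_n}$ with the same mean as $z_n$. In case (iii), apply Lemma 2(b) to $\mathbb E[\mathbf z\mathbf z^H]$. In case (iv), apply it to $\mathbb E[\hat{\mathbf z}\hat{\mathbf z}^H]$ and rotate each outcome so that its last entry is 1. In all four cases, $|z_n'|^2=x_n$, and (10) holds with $\chi=1$.

In general, let $\mathbf z'$ be proper complex Gaussian with the mean and covariance of $\mathbf z$. After a unitary change of coordinates, $\sum_np_n|z_n'|^2$ is a constant plus a nonnegative combination of independent variables $|\xi+a|^2$, where $\xi\sim\mathcal{CN}(0,1)$.

Such a variable has density proportional to $e^{-t}I_0(2|a|\sqrt t)$ on $t>0$. This density is log-concave, because the Bessel function has the product form $I_0(2\sqrt t)=\prod_i(1+t/\lambda_i)$ with all $\lambda_i>0$. Convolution preserves log-concavity, so the sum is log-concave or constant. A log-concave random variable is at least its mean with probability at least $1/e$ [20, Lemma 5.4]. This proves (10) with $\chi=e$.

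*Step 3: A minimax argument.* By phase alignment, the largest SNR for a given power vector $\mathbf p$ is

$$\Gamma(\mathbf p)=\frac{\sum_{n,m}|A_{nm}|\sqrt{p_np_m/(c_nc_m)}}{1+\sum_nB_{nn}p_n/c_n}.$$

The numerator is concave and the denominator is affine. Hence,

$$C_\rho=\{\mathbf p\ge\mathbf 0:\ \mathbf 1^T\mathbf p\le\bar p,\ \Gamma(\mathbf p)\ge\rho\}$$

is compact and convex. It is nonempty because $s(\rho)>0$.

Let $\mathcal X$ be the set of vectors $(\mathbb E|z_n|^2)_n$ obtained from square-integrable random vectors with $\mathbb E[q_{\mathbf M}(\mathbf z)]<s(\rho)/\chi$. This set is convex, since distributions can be mixed. If it is empty, (8) holds trivially, so assume that it is not.

Suppose that some $\mathbf x\in\mathcal X$ satisfies $\mathbf p^T\mathbf x>1$ for all $\mathbf p\in C_\rho$. Take the corresponding $\mathbf z'$ from Step 2, independent of $\mathbf w$. The event $\gamma(\mathbf w)\ge\rho$ implies $\mathbf p(\mathbf w)\in C_\rho$. Thus, (9) and (10) give

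$$\frac{s(\rho)}\chi\le\mathbb P(\phi(\mathbf w,\mathbf z')>1)=\mathbb E[\psi(\mathbf z')]\le\mathbb E[q_{\mathbf M}(\mathbf z')]<\frac{s(\rho)}\chi,$$

a contradiction. Therefore, $\sup_{\mathbf x\in\mathcal X}\min_{\mathbf p\in C_\rho}\mathbf p^T\mathbf x\le1$.

By the minimax theorem for a bilinear function on two convex sets, one of them compact [21], a single $\mathbf p\in C_\rho$ satisfies $\mathbf p^T\mathbf x\le1$ for all $\mathbf x\in\mathcal X$. Let $\mathbf w_\rho$ be the phase-aligned beamformer with these powers. Applying the inequality to constant vectors $\mathbf z$ proves (8). ∎

### D. Proof of Proposition 4

The feasible set of (RB) is nonempty and compact. Indeed, $\boldsymbol\Sigma\succ\mathbf 0$ bounds $\mathbf M$, which bounds $\mathbf W_j$, which in turn bounds $\tau_j$.

Take a feasible point. If $\tau_j>0$, the inequality $|(\mathbf W_j)_{nm}|^2\le(\mathbf W_j)_{nn}(\mathbf W_j)_{mm}$ gives $\mathbf w_j^H\mathbf A\mathbf w_j\ge\mathrm{Tr}(\mathbf A\mathbf W_j)/\tau_j$. The remaining constraints involve only the diagonal of $\mathbf W_j$. Hence, $\mathbf w_j\in P$, $\gamma(\mathbf w_j)\ge\rho_j$, and

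$$q_{\mathbf M}(\mathbf z)\ge s_j+\tau_j\big(\phi(\mathbf w_j,\mathbf z)-1\big)\qquad\text{for all }\mathbf z.\tag{11}$$

If $\tau_j=0$, then $\mathbf W_j=\mathbf 0$, and (11) holds again. A violation under Algorithm 1 therefore implies $U\le s_j\le q_{\mathbf M}(\mathbf z)$ for the selected $j$. The policy is safe by (3). It also satisfies $\mathbb P(\gamma\ge\rho_j)\ge s_j$, which proves the first claim.

Conversely, take any safe policy, let $\mathbf M$ be as in Lemma 3, and put $s_j=s(\rho_j)/\chi$. If $s_j=0$, set $\tau_j=0$ and $\mathbf W_j=\mathbf 0$. Otherwise, let $\mathbf w_j=\mathbf w_{\rho_j}$, which is nonzero. By (8) and continuity, $\phi(\mathbf w_j,\mathbf z)\ge1$ implies $q_{\mathbf M}(\mathbf z)\ge s_j$.

Since $\phi(\mathbf w_j,\mathbf z)>1$ for some $\mathbf z$, the $\mathcal S$-lemma [22] provides $\tau_j\ge0$ satisfying (11). Setting $\mathbf W_j=\tau_j\mathbf w_j\mathbf w_j^H$ gives a feasible point of (RB). Its objective value is the policy's throughput divided by $\chi$. ∎

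### E. Proof of Proposition 5

Choose $d\ge2$ and $\delta>0$ such that

$$\omega:=(1-1/d)^{d-1}+d\delta<1/\chi'.$$

If $\mathbf v$ is uniform on the unit sphere of $\mathbb C^d$ and $\|\boldsymbol\xi\|>1$, then

$$\mathbb P(|\mathbf v^H\boldsymbol\xi|>1)=(1-\|\boldsymbol\xi\|^{-2})^{d-1}\le\frac{(1-1/d)^{d-1}}{d}\|\boldsymbol\xi\|^2.$$

These events are defined by quadratic inequalities in $\mathbf v$ and hence form a class of finite VC dimension. By the uniform law of large numbers [23], there are unit vectors $\mathbf v_1,\dots,\mathbf v_N$ spanning $\mathbb C^d$ whose empirical frequencies are within $\delta$ of all these probabilities. The events are empty for $\|\boldsymbol\xi\|\le1$. Consequently,

$$\frac1N\#\{n:|\mathbf v_n^H\boldsymbol\xi|>1\}\le\frac\omega d\|\boldsymbol\xi\|^2\qquad\text{for all }\boldsymbol\xi.\tag{12}$$

Let $\mathbf V$ have rows $\mathbf v_n^H$. Take $\mathbf u=\mathbf 0$, $\mathbf S=\mathbf V\mathbf V^H+\epsilon\mathbf I$, $|h_n|=1$, $\mathbf S_g=\mathbf I$, and $\bar p=1$. Then $\mathbf A=\mathbf B=\mathbf I$. The SNR reaches $\rho=1/3$ exactly when the total power is 1.

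Any channel in the model decomposes as $\mathbf z=\mathbf V\boldsymbol\xi+\mathbf e$, with $\mathbf e$ orthogonal to the range of $\mathbf V$. Here

$$\mathbb E\|\boldsymbol\xi\|^2=d+\epsilon\,\mathrm{Tr}\big((\mathbf V^H\mathbf V)^{-1}\big),\qquad\mathbb E\|\mathbf e\|^2=\epsilon(N-d).$$

Suppose that one uniformly chosen relay $n$ transmits at unit power. A violation requires $\|\mathbf e\|>\epsilon^{1/4}$ or $|\mathbf v_n^H\boldsymbol\xi|>1-\epsilon^{1/4}$. By (12) and Markov's inequality, its probability is at most

$$N\sqrt\epsilon+\frac{\omega\,\mathbb E\|\boldsymbol\xi\|^2}{d(1-\epsilon^{1/4})^2},$$

which is below $1/\chi'$ for small $\epsilon$. The policy that does this with probability $\chi'\eta\le1$, and is silent otherwise, is safe. It has $\mathbb P(\gamma\ge\rho)=\chi'\eta$.

On the other hand, any fixed $\mathbf w$ with total power 1 has $\ell(\mathbf w)=1+\epsilon$. By Lemma 2(a), some distribution in the model makes it violate the threshold almost surely. If violations by $\mathbf w$ imply $q_{\mathbf M}(\mathbf z)\ge t$, it follows that $\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)\ge t$. Thus, a nested policy can reach $\rho$ only when $U\le\mathrm{Tr}(\mathbf M\boldsymbol\Sigma)$. By (11), the same argument gives $s_1\le\eta$ in (RB). ∎

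### F. Proof of Proposition 6

*Upper bound.* The function $f$ is convex and decreasing. Hence,

$$T(y)=\frac{(f(y)-f(Y))_+}{I(Y)},\qquad y\ge0,$$

is convex and nonincreasing. It satisfies $T(0)\le1$ and $\int_0^\infty T=1$. It is therefore the tail function $\mathbb P(\zeta>y)$ of a variable $\zeta\ge0$ with mean 1 and a nonincreasing density on $(0,\infty)$. By Khintchine's theorem [8], $\zeta$ has the distribution of $UX$ for some $X\ge0$.

Choose an independent vector $\mathbf x$ with mean zero, second moment $\mathbf S$, and $|x_n|^2=S_{nn}$. For diagonal $\mathbf S$, use independent uniform phases. For $N\le3$, use Lemma 2(b) and multiply by a common uniform phase. Then $\mathbf z=U^{1/2}\sqrt X\,\mathbf x$ is 2-unimodal and has the prescribed moments, so it belongs to every UDR model with $\alpha\ge2$.

For a fixed beamformer, put $y=1/\ell(\mathbf w)$. Its violation probability under this distribution is $T(y)$. Since the network is balanced,

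$$\log(1+\gamma(\mathbf w))\le f(y)\le f(Y)+I(Y)T(y).$$

Averaging over any policy that satisfies (2) gives the bound $R^\star$.

*Achievability.* Let $\mathbf w_0$ be an eigenvector of $\mathbf D_0^{-1}\mathbf A$ for $\kappa$, scaled so that $\ell(\mathbf w_0)=1$. Put $a=(\eta Y-1)/(Y-1)$. Then $0\le a<\eta$ and $(1-a)/(\eta-a)=Y$. For $\epsilon>0$, use the policy

$$\mathbf w=\frac{\mathbf w_0}{\sqrt y},\qquad y=\max\Big\{\frac{U-a}{\eta-a},\ \epsilon\Big\}.$$

Its power is bounded. A violation implies $U<a+(\eta-a)\phi(\mathbf w_0,\mathbf z)$, so the policy is DRO-safe by (3). As $\epsilon\to0$, its rate tends to

$$af(0)+(\eta-a)\int_0^Yf(t)\,dt=R^\star+a\big(f(0)-f(Y)-I(Y)\big).$$

If $Y=1/\eta$, then $a=0$. Otherwise, the last bracket vanishes by the minimality of $Y$. In both cases, the limit is $R^\star$. ∎
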